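\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\Sigma}
\newcommand{\tO}{\widetilde O}
\newcommand{\so}{\widetilde o}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Acc}{Acc}
\DeclareMathOperator{\Eff}{Eff}

\title{Understanding the Power of Cross-Validated Accuracy\\ as a Test of Distinguishability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

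\begin{abstract}
Comparing a classifier's cross-validated accuracy with chance is a standard way to decide whether two high-dimensional distributions differ. The limiting power of this test is known for a single train/test split, where its efficiency is at most $1/\sqrt\pi$, but has remained open for the cross-validation schemes used in practice. We determine it for two Gaussian classes of equal size. One formula covers $K$-fold, repeated, leave-one-out and leave-$p$-out cross-validation. For every $K$, the null variance of $K$-fold accuracy is $1+2/\pi$ times the binomial variance. Leave-one-out has efficiency $2/\sqrt{\pi+2}$. The best scheme that trains on a fraction $q$ of the data has efficiency $\sqrt{2q/(q+\arcsin q)}$, which tends to one as $q\to0$. Testing by accuracy therefore carries no intrinsic loss of power. The results hold for the mean-difference classifier, for naive Bayes, and for linear heads trained by Direct Preference Optimization.
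\end{abstract}

\section{Introduction}

Classifiers are widely used as measuring instruments. To learn whether a brain region responds to a stimulus, or whether a language model's embeddings separate preferred from rejected responses, one trains a classifier and checks whether it beats chance. This is a two-sample test \citep{lopez,rosenblatt}. Samples are usually scarce, so the accuracy is usually cross-validated.

The power of this procedure is hard to analyze. \citet{kim} computed it for linear discriminant analysis (LDA) on high-dimensional Gaussian classes with a single held-out sample. They found an efficiency of $1/\sqrt\pi$ relative to a direct test of the means. Their argument uses the independence of the classifier and the test sample. Cross-validation destroys this independence, because each example helps to classify the examples that help to classify it. To our knowledge, the power of $K$-fold and leave-one-out accuracy has remained open, as has the question of whether resampling can remove the loss.

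In this paper, we answer both questions. Our starting point is the analysis of Direct Preference Optimization (DPO) by \citet{im}. They observed that the DPO gradient is a difference of class means with nearly equal sigmoid weights. The decision boundary then follows the mean difference, and accuracy is governed by the \emph{distinguishability} $\norm{\mu_+-\mu_-}$. They use this to predict accuracy when distinguishability is large. We use it to infer distinguishability from accuracy when it is barely detectable. For this we sharpen the observation to single examples: each training pair moves the boundary by nearly the same multiple of its own feature difference. The influence of one pair on another is then symmetric and explicit, and the dependence between folds can be computed.

Our contributions are as follows:
\begin{itemize}
\item We derive the limit law of cross-validated accuracy under the null and under local alternatives, for a general resampling design (Theorem~\ref{thm:main}).
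\item We evaluate the standard designs, find the optimal design for each training fraction, and show that the efficiency can be brought arbitrarily close to one (Theorem~\ref{thm:design}).
\item We prove that DPO obeys the same law over an explicit training horizon (Theorem~\ref{thm:dpo}), and we compute the efficiency of training accuracy for comparison (Proposition~\ref{prop:train}).
\end{itemize}

\section{Preliminaries}

\paragraph{Notations.} We observe independent vectors $x_i^+\sim N(\mu_+,\Sigma)$ and $x_i^-\sim N(\mu_-,\Sigma)$ in $\mathbb R^d$, for $i\in[n]$. We call $(x_i^+,x_i^-)$ pair $i$. Unpaired samples can be paired arbitrarily. Let
\[
\delta=\mu_+-\mu_-,\qquad z_i=x_i^+-x_i^-,\qquad s_S=\sum_{j\in S}z_j,\qquad \tau=\Tr(\Sigma^2),\qquad h=\frac{n\norm{\delta}^2}{\sqrt{8\tau}}.
\]
We write $\ip ab=a^\top\Sigma b$ and $\norm{a}_\Sigma^2=\ip aa$. For matrices, $\norm{\cdot}$ is the operator norm. The standard normal distribution function and density are $\Phi$ and $\phi$, and $c_\alpha=\Phi^{-1}(1-\alpha)$. All parameters may depend on $n$.

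We write $X=\tO(a)$ if, for all $\epsilon,B>0$, we have $\Pr(|X|>n^\epsilon a)\le n^{-B}$ for large $n$. We write $X=\so(a)$ if $X=\tO(n^{-c}a)$ for some $c>0$. Such bounds are uniform over indices and training sets.

\paragraph{Testing by Accuracy.} We test the hypothesis $\delta=0$. A \emph{learner} maps the pairs in $S\subset[n]$ to a vector $w_S$. It labels $x$ by the sign of $w_S\cdot(x-\bar x_S)$, where $\bar x_S$ is the mean of the $2|S|$ training points. The \emph{mean-difference rule} is $w_S=s_S$. Applied to whitened data, it is LDA with known covariance.

A \emph{design} is a probability distribution $\cP$ on training sets of a common size $m=qn<n$, chosen independently of the data. Its accuracy is
\[
\Acc(\cP)=\E_{S\sim\cP}\big[\text{fraction of the $2(n-m)$ points outside $S$ that are labeled correctly}\big].
\]
A point mass gives a single split. The uniform distribution on the complements of $K$ equal folds gives stratified $K$-fold cross-validation. Leave-one-out is the case $K=n$, which holds out one point of each class. The \emph{complete} design is uniform on all sets of size $m$.

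A level-$\alpha$ test has \emph{efficiency} $\Eff$ if its power is $\Phi(\Eff\cdot h-c_\alpha)+o(1)$. The mean tests of \citet{bai} and \citet{chenqin} have efficiency one. When $\Sigma=I$, so does the $\chi^2$ test, which maximizes the worst-case power for given $\norm\delta$.

\paragraph{Direct Preference Optimization.} Regard $x_j^+$ and $x_j^-$ as frozen features of a preferred and a rejected response. For a log-linear policy, the DPO loss of \citet{rafailov} is $-\frac1m\sum_{j\in S}\log\sigma(\theta\cdot z_j)$. Here $\sigma$ is the sigmoid, and $\theta$ is $\beta$ times the change in the weights from the reference model. Gradient descent with learning rate $\eta$ gives
\begin{equation}\label{eq:dpo}
\theta_0=0,\qquad \theta_{k+1}=\theta_k+\gamma\sum_{j\in S}\sigma(-\theta_k\cdot z_j)\,z_j,\qquad \gamma=\eta\beta^2/m.
\end{equation}

\section{A Case Study on Two-Fold Accuracy}

We preview the mechanism on the simplest design. The expansion below is a special case of \eqref{eq:expansion} in the appendix.

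\paragraph{Task.} Take $\delta=0$ and split the pairs into halves $S$ and $S^c$. Train on each half with one step of \eqref{eq:dpo}, which gives the mean-difference rule, and evaluate on the other half. Standardize the two accuracies as if they were binomial, and call them $A_1$ and $A_2$.

\paragraph{Observation on the Two Folds.} The average test margin is proportional to $s_S\cdot s_{S^c}$ in \emph{both} folds. With $T$ the standardized value of this inner product,
\[
A_r=\sqrt{2/\pi}\;T+\sqrt{1-2/\pi}\;N_r+o_P(1),\qquad r=1,2,
\]
where $T,N_1,N_2$ are asymptotically independent standard normals. The shared term $T$ estimates distinguishability and carries all the signal under the alternative. It also gives the two folds correlation $2/\pi$. The terms $N_r$ come from rounding margins to signs. A good design should keep the first kind of term and average out the second.

\section{Theoretical Insights}

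We first give the limit law for a general design in \textbf{Theorem~\ref{thm:main}} and optimize the design in \textbf{Theorem~\ref{thm:design}}. We then show in \textbf{Theorem~\ref{thm:dpo}} that these results apply to DPO. All proofs are in Appendix~\ref{app}.

\subsection{Setup}

\begin{assumption}\label{ass}
For constants $\kappa,C>0$, we have $\norm\Sigma\le n^{-\kappa}\sqrt\tau$ and $h\le C$.
\end{assumption}

The first condition asks the effective rank $\tau/\norm\Sigma^2$ to grow like some power of $n$. The dimension may be much smaller or much larger than $n$. The second condition covers the null and the alternatives at which power is nontrivial.

Fix a constant $q_0>0$. A design is \emph{balanced} if every pair is held out with the same probability. It is \emph{admissible} if $q\ge q_0$ and, in addition, it is balanced or has $q\le1-q_0$.

\paragraph{Characterize the Learner.} A superscript $(j)$ means that pair $j$ has been replaced by an independent copy.

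\begin{definition}\label{def}
A learner is \emph{mean-tracking} if $w_S$ is unchanged by a common translation of the training points and, after a deterministic positive rescaling, $e_S=w_S-s_S$ satisfies
\begin{equation}\label{eq:track}
\norm{e_S}_\Sigma=\so(\sqrt{n\tau}),\qquad \norm{e_S-e_S^{(j)}}_\Sigma=\so(\sqrt\tau),\qquad \delta\cdot e_S=\so(\sqrt\tau).
\end{equation}
\end{definition}

In words, the learner matches the mean-difference rule in its direction, in its response to one pair, and in the signal it picks up. The mean-difference rule qualifies with $e_S=0$, and it needs no knowledge of $\Sigma$. Naive Bayes with estimated variances qualifies when $d\asymp n$ and the correlation matrix has bounded norm (Appendix~\ref{app:nb}).

\subsection{Impact of the Resampling Design}

Draw $S,S'$ independently from $\cP$ and let $\omega=|S\cap S'|/m$ be their overlap. Define
\begin{equation}\label{eq:V}
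V(\cP)=\frac2\pi\,\E\,v_q(\omega),\qquad v_q(\omega)=\frac{(1-2q+q\omega)\arcsin\omega+q(1-\omega)^2}{(1-q)^2}.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every mean-tracking learner and every sequence of admissible designs,
\[
\frac{\sqrt{8n}\,\big(\Acc(\cP)-\frac12\big)-\sqrt{4q/\pi}\;h}{\sqrt{V(\cP)}}\ \Longrightarrow\ N(0,1).
\]
Hence the test that rejects when $\Acc(\cP)>\frac12+c_\alpha\sqrt{V(\cP)/(8n)}$ has asymptotic level $\alpha$ and efficiency
\[
\Eff(\cP)=\sqrt{\frac{4q}{\pi V(\cP)}}.
\]
\end{theorem}

\paragraph{Interpretation.} The training fraction determines the signal, and the overlaps determine the noise. The threshold depends on neither $\Sigma$, $d$, nor the learner, so the test can be calibrated without retraining on permuted labels. Treating the $2n$ predictions as independent coin flips corresponds to $V=1$.

\begin{theorem}\label{thm:design}
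Let $V_q^*=\frac2\pi(q+\arcsin q)$.
\begin{enumerate}
\item[(a)] A single split has $V=1/(1-q)$.
\item[(b)] $K$-fold cross-validation has $V=1+2/\pi$ for every divisor $K\ge2$ of $n$. Its efficiency is $2\sqrt{(1-1/K)/(\pi+2)}$.
\item[(c)] Every design has $V\ge V_q^*$, and the complete design has $V=V_q^*+o(1)$. The optimal efficiency at training fraction $q\ge q_0$ is therefore
\[
\sqrt{\frac{2q}{q+\arcsin q}}.
\]
\item[(d)] Averaging an admissible design $\cP$ over $R$ independent random permutations of the pairs gives $V=\frac1RV(\cP)+(1-\frac1R)V_q^*+o_P(1)$.
\end{enumerate}
\end{theorem}

\paragraph{Implication: Accuracy Can Be Efficient.} Part (a) gives efficiency $\sqrt{4q(1-q)/\pi}$, which recovers the value $1/\sqrt\pi$ of \citet{kim} at $q=\frac12$. The optimum in (c) increases from $2/\sqrt{\pi+2}$ to $1$ as $q$ decreases from $1$ to $0$. By (d), any efficiency below one is exceeded by a fixed number of random splits with a small enough training fraction. Small training sets give worse classifiers, but their rounding errors are nearly uncorrelated and average out.

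\subsection{Guarantees for DPO}

\begin{theorem}\label{thm:dpo}
Suppose that $\norm\Sigma\le C$, $\Tr\Sigma\ge d/C$, $d\ge n/C$ and $h\le C$. There is $c_0>0$, depending only on $C$, with the following property. Run \eqref{eq:dpo} with $0<\gamma\le c_0/d$ for $t$ steps, where $1\le t\le n^C$, and let $\Lambda=\gamma dt$. If
\[
\varepsilon:=\Lambda(1+\Lambda)\sqrt{n/d}\le n^{-\kappa}
\]
for a constant $\kappa>0$, then $\theta_t$ is mean-tracking, and Theorem~\ref{thm:main} applies to it.
\end{theorem}

\paragraph{Interpretation.} Take the scaling of \citet{im}, with $\beta\asymp d^{-1/2}$ and constant $\eta$. Then $\Lambda\asymp t/n$, so for $d\asymp n$ the theorem allows $n^{1-c}$ steps for any $c>0$. If $d\ge n^{1+c}$, then $\Lambda$ may grow like a power of $n$. The sigmoid weights may then fall far below $\frac12$, since the proof needs them only to stay close to one another. Within this horizon, the learning rate, $\beta$ and the stopping time have no effect on the limiting power.

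For comparison, we also consider evaluating on the training data.

\begin{proposition}\label{prop:train}
Let $\Sigma=I$ and $d\to\infty$, with $h$ and $\ell=\sqrt{d/(2n)}$ bounded. The training accuracy $\Acc_{\rm tr}$ of the mean-difference rule on all $n$ pairs satisfies
\[
\frac{\sqrt{2n}\,(\Acc_{\rm tr}-\Phi(\ell))-\phi(\ell)h/\sqrt2}{\sqrt{\Phi(\ell)\Phi(-\ell)-\phi(\ell)^2/2}}\ \Longrightarrow\ N(0,1).
\]
\end{proposition}

\paragraph{Implication.} The efficiency of training accuracy tends to $1/\sqrt{\pi-1}\approx0.683$ as $\ell\to0$, and to zero as $\ell\to\infty$. The efficiency of cross-validation does not depend on $d/n$.

\section{Numerical Illustration}

Table~\ref{tab} evaluates the formulas of Theorem~\ref{thm:design}. No simulation is involved.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Repetitions & $K=2$ & $K=5$ & $K=10$ & Leave-one-out\\
\midrule
$R=1$ & 0.624 & 0.789 & 0.837 & 0.882\\
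$R=10$ & 0.921 & 0.940 & 0.931 & 0.882\\
$R\to\infty$ & 0.988 & 0.962 & 0.944 & 0.882\\
\bottomrule
\end{tabular}
\caption{Efficiency of repeated $K$-fold accuracy. The best single split has efficiency $0.564$.}
\label{tab}
\end{table}

\paragraph{Choice of $K$.} With one repetition, more folds are better. With many repetitions, the order reverses. At $\alpha=0.05$ and $h=2.5$, the mean test has power $0.80$. A single split has power $0.41$, leave-one-out has $0.71$, and two-fold cross-validation with $R\to\infty$ has $0.80$.

\paragraph{False Positives.} A one-sided binomial test of $K$-fold accuracy at nominal level $5\%$ has limiting level $1-\Phi(c_{0.05}/\sqrt{1+2/\pi})\approx9.9\%$, for every $K$.

\section{Related Works}

\paragraph{Testing by Classification.} The closest work is \citet{kim}, whose Gaussian model and efficiency benchmark we adopt. They also treat unequal class sizes and elliptical distributions, with a single split. \citet{gerber} study minimax rates of accuracy tests over nonparametric classes. In simulations, \citet{rosenblatt} found accuracy tests to be underpowered, and \citet{valente} found that repeating cross-validation helps. \citet{noirhomme} and \citet{jamalabadi} documented that cross-validated accuracy is not binomial under the null. Our results give the limiting size of these effects in high dimension.

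\paragraph{Theory of Cross-Validation.} The resampling step \eqref{eq:resample} is a standard device in the stability analysis of leave-one-out estimates \citep{devroye}. \citet{bengio} decompose the variance of cross-validation into covariances within and between folds. \citet{zollanvari} approximate moments of the resubstitution and leave-one-out errors of LDA. Central limit theorems are known under stability conditions \citep{austern,bayle}, and \citet{chenlei} use stability for cross-fitted two-sample inference. Near chance, the influence of one example on another's prediction is too large to neglect. It contributes the term $2/\pi$ in Theorem~\ref{thm:design}(b).

\paragraph{Learning Dynamics.} The comparison of DPO with the mean difference is due to \citet{im}. \citet{chatterji} showed that gradient descent keeps the per-example losses comparable in very high dimension. The leave-one-out trajectory in our proof of Theorem~\ref{thm:dpo} follows a technique used by \citet{ma}. A cosine bound corresponds to the first condition in \eqref{eq:track}. We need the other two because the signal changes accuracy by only $O(n^{-1/2})$.

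\section{Conclusion and Outlook}

For learners that track the mean difference, the power of cross-validated accuracy depends on the design only through its training fraction and its overlaps. Leave-one-out recovers part of the power lost by a single split, and many small training sets recover nearly all of it. A natural next case is long training with $d\asymp n$, where the sigmoid weights separate and the constants should depend on the loss.

\section*{Limitations}

The results are asymptotic. They assume Gaussian classes of equal size with a common covariance, stratified designs, and no dominant eigenvalue. Optimality in Theorem~\ref{thm:design}(c) is over designs, for mean-tracking learners. We do not analyze thresholds obtained by permuting labels.

\appendix
\section{Theoretical Proofs}\label{app}

We use two standard facts throughout.
\begin{itemize}
\item[(F1)] A polynomial of degree at most two in Gaussian variables differs from its mean by $\tO$ of its standard deviation. This follows from hypercontractivity.
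\item[(F2)] Let $g_1,\dots,g_N$ be independent standard normals, let $\ell$ be deterministic and bounded, and let $\lambda=O_P(N^{-1/2})$ be any random variable. Then
\[
\sum_i\sgn(g_i+\ell+\lambda)=\sum_i\sgn(g_i+\ell)+2\phi(\ell)N\lambda+\mathrm{rem},
\]
where $\mathrm{rem}=O_P(\sqrt N)$ always, and $\mathrm{rem}=o_P(\sqrt N)$ if $N\to\infty$. This follows from Donsker's theorem.
\end{itemize}
Ties, and the event $\norm{w_S}_\Sigma=0$, have probability smaller than any power of $n$. They affect none of the estimates.

\subsection{Margins and Centering}

Until the end of Appendix~\ref{app:main}, translate and scale so that $\mu_++\mu_-=0$ and $\tau=1$. Then $\norm\Sigma\le n^{-\kappa}$ and $\norm\delta^2=\sqrt8\,h/n$. All training sets have size of order $n$. For $y=\pm1$, the vectors $u_i^y=yx_i^y$ are independent $N(\delta/2,\Sigma)$, and $z_i=u_i^++u_i^-$.

Let $\xi$ be $z_j$ or $u_j^y$, and let $a$ be independent of $\xi$. Given $a$, the variable $\ip a\xi$ has mean at most $\norm a_\Sigma\norm\delta_\Sigma$ in absolute value, and variance at most $2\norm\Sigma^2\norm a_\Sigma^2$. Also $\E\norm\xi_\Sigma^2=O(1)$. Thus
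\begin{equation}\label{eq:fresh}
\ip a\xi=\so(1)\norm a_\Sigma,\qquad \norm\xi_\Sigma=\tO(1).
\end{equation}
Next, $\ip{s_S}{s_{S'}}$ has mean $2|S\cap S'|+O(n\norm\Sigma)$ and variance
\[
O\big(n^2\Tr\Sigma^4+n^3\delta^\top\Sigma^3\delta\big)=O(n^2\norm\Sigma^2).
\]
The variable $\delta\cdot s_S$ has mean $m\norm\delta^2$ and variance $O(\norm\Sigma)$. By (F1) and \eqref{eq:track}, any two mean-tracking learners $w,w'$ satisfy
\begin{equation}\label{eq:inner}
\ip{w_S}{w'_{S'}}=2|S\cap S'|+\so(n),\qquad \delta\cdot w_S=m\norm\delta^2+\so(1).
\end{equation}

The intercept $b_S=\bar x_S\cdot w_S$ satisfies
\begin{equation}\label{eq:b}
b_S=\tO(1),\qquad b_S-b_S^{(j)}=\so(1).
\end{equation}
Indeed, $\bar x_S\sim N(0,\Sigma/2m)$ is independent of the centered training points, and hence of $(w_S,s_S)$. This gives the first bound, and also $\bar x_S\cdot e_S=\so(1)$. For the second bound it remains to consider
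\[
\bar x_S\cdot s_S-\bar x_S^{(j)}\cdot s_S^{(j)}=(\bar x_S-\bar x_S^{(j)})\cdot s_S+\bar x_S^{(j)}\cdot(s_S-s_S^{(j)}).
\]
Pair sums are independent of pair differences, and $\bar x_S-\bar x_S^{(j)}\sim N(0,\Sigma/m^2)$. So both terms are $\tO(n^{-1/2})$.

For $i\notin S$, let $Y_{iS}^y=\sgn(u_i^y\cdot w_S-yb_S)$. It equals $1$ exactly when $x_i^y$ is labeled correctly. Its mean given all pairs other than $i$ is
\begin{equation}\label{eq:mean}
M_S^y=2\Phi\Big(\frac{\delta\cdot w_S/2-yb_S}{\norm{w_S}_\Sigma}\Big)-1=\frac{m\norm\delta^2/2-yb_S}{\sqrt{\pi m}}+\so(n^{-1/2}).
\end{equation}
Define
\[
U_{iS}=\sum_y(Y_{iS}^y-M_S^y),\qquad X_S=\frac{\sqrt{n/2}}{n-m}\sum_{i\notin S}U_{iS},\qquad X(\cP)=\E_{S\sim\cP}X_S.
\]
The intercept cancels when \eqref{eq:mean} is summed over $y$. Since $M_S^y$ is bounded, $\sum_yM_S^y-\sqrt{m/\pi}\norm\delta^2$ is $o(n^{-1/2})$ in $L^1$, uniformly in $S$. Therefore
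\begin{equation}\label{eq:center}
\sqrt{8n}\,\big(\Acc(\cP)-\tfrac12\big)=\sqrt{4q/\pi}\;h+X(\cP)+o_P(1).
\end{equation}

\subsection{Covariance of Two Predictions}

\begin{lemma}\label{lem:cov}
Let $U$ and $U'$ correspond to two mean-tracking learners. Let $|S|=m$, $|S'|=m'$, $i\notin S$ and $j\notin S'$. Uniformly in these choices,
\[
\E[U_{iS}U'_{jS'}]=
\begin{cases}
\frac4\pi\arcsin\frac{|S\cap S'|}{\sqrt{mm'}}+o(1),& i=j,\\[3pt]
\frac4{\pi\sqrt{mm'}}+o(1/n),& j\in S\text{ and }i\in S',\\[3pt]
0,&\text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
Suppose $i=j$, and condition on the other pairs. Terms with different $y$ are independent. For equal $y$, the two normalized margins are Gaussian with means $\tO(n^{-1/2})$ and correlation $|S\cap S'|/\sqrt{mm'}+\so(1)$, by \eqref{eq:inner} and \eqref{eq:b}. The first case follows from the identity $\E[\sgn g\,\sgn g']=\frac2\pi\arcsin\E[gg']$ for jointly Gaussian standard normals.

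If $i\ne j$ and $j\notin S$, then $U_{iS}$ does not depend on pair $j$, while $U'_{jS'}$ has mean zero given the other pairs. This and symmetry give the third case.

Now let $j\in S$ and $i\in S'$. Fix $y,y'$. Write $(Y,M)$ for $(Y_{iS}^y,M_S^y)$, and $(Y',M')$ for the corresponding quantities of the second learner at $(j,S',y')$. It suffices to show that
\begin{equation}\label{eq:goal}
\E[(Y-M)(Y'-M')]=\frac1{\pi\sqrt{mm'}}+o(1/n).
\end{equation}

\emph{Step 1: resampling.} Take independent copies of pairs $i$ and $j$, with differences $z_i^*$ and $z_j^*$. Define $(Y_*,M_*)$ by replacing pair $j$ with its copy in $S$. Define $(Y'_*,M'_*)$ by replacing pair $i$ with its copy in $S'$. The argument for the third case shows that any product of an unprimed and a primed centered term has mean zero if at least one is starred. Hence the left side of \eqref{eq:goal} equals
\begin{equation}\label{eq:resample}
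\E\big[\big(Y-Y_*-(M-M_*)\big)\big(Y'-Y'_*-(M'-M'_*)\big)\big].
\end{equation}

Let $\mathcal F$ be generated by the copies and all pairs other than $i,j$. Put $u=u_i^y$ and $v=w_S^{(j)}$, so that $v$ is $\mathcal F$-measurable. Define
\[
g=\frac{(u-\delta/2)\cdot v}{\norm v_\Sigma},\qquad \lambda=\frac{\delta\cdot v/2-yb_S^{(j)}}{\norm v_\Sigma},\qquad \Gamma=u\cdot(z_j-z_j^*),
\]
and define the primed quantities symmetrically. Given $\mathcal F$, the variables $g,g'$ are independent standard normals. We have $Y_*=\sgn(g+\lambda)$ and $Y=\sgn(g+\lambda+D)$, where
\[
D=\frac{\Gamma+u\cdot(e_S-e_S^{(j)})-y(b_S-b_S^{(j)})}{\norm v_\Sigma}=\frac{\Gamma}{\sqrt{2m}}+\so(n^{-1/2}).
\]
Here we used \eqref{eq:track}, \eqref{eq:inner}, \eqref{eq:b}, the bound $\Gamma=\tO(1)$, and the independence of $u$ from $(e_S,e_S^{(j)})$.

Both $\lambda$ and $D$ are $\tO(n^{-1/2})$, so $\E|Y-Y_*|=O(n^{-1/2+\epsilon})$ for every $\epsilon>0$. By \eqref{eq:b} and \eqref{eq:mean}, $M-M_*=\so(n^{-1/2})$. The same holds with primes. Thus \eqref{eq:resample} equals
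\[
\E[I(D)I'(D')]+o(1/n),\qquad\text{where } I(x)=\sgn(g+\lambda+x)-\sgn(g+\lambda).
\]

\emph{Step 2: decoupling the shifts from $g,g'$.} Let $p=\Sigma v/\norm v_\Sigma$, so that $\norm p^2\le\norm\Sigma$. Given $\mathcal F$, the vector $u-gp$ is independent of $g$. Define
\[
\hat\Gamma=(u-gp)\cdot(z_j-g'p'-z_j^*),\qquad \hat D=\hat\Gamma/\sqrt{2m},
\]
and likewise with primes. Then $(g,g')$ is independent of $(\lambda,\lambda',\hat D,\hat D')$. Moreover,
\[
\Gamma-\hat\Gamma=g\,p\cdot(z_j-z_j^*)+g'\,p'\cdot u-gg'\,p\cdot p'.
\]
By \eqref{eq:fresh}, $p\cdot z_j$ and $p'\cdot u$ are $\so(1)$. Also $|p\cdot p'|\le\norm\Sigma$. Finally, $v=s_{S\setminus j}+z_j^*+e_S^{(j)}$, so
\[
|p\cdot z_j^*|\le\frac{|\ip{s_{S\setminus j}}{z_j^*}|+\norm{z_j^*+e_S^{(j)}}_\Sigma\norm{z_j^*}_\Sigma}{\norm v_\Sigma}=\so(1).
\]
Thus $\Gamma-\hat\Gamma=\so(1)$. Since $|p\cdot a|\le\norm a_\Sigma$ for every $a$, both $\Gamma$ and $\hat\Gamma$ have bounded moments of every order.

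Choose $c>0$ small enough that, outside an event of probability $O(n^{-2})$,
\[
|\lambda|,|D|,|\hat D|\le n^{-1/2+c},\qquad |D-\hat D|\le n^{-1/2-2c},
\]
and the same bounds hold with primes. When these bounds hold, $I(D)I'(D')$ and $I(\hat D)I'(\hat D')$ both vanish unless $|g|,|g'|\le2n^{-1/2+c}$. They differ only if, in addition, $|g+\lambda+\hat D|$ or $|g'+\lambda'+\hat D'|$ is at most $n^{-1/2-2c}$. By independence, this has probability $O(n^{-1-c})$. We may therefore replace $D,D'$ by $\hat D,\hat D'$ at a cost of $o(1/n)$.

\emph{Step 3: integration.} The mean of $I(\hat D)$ over $g$ is
\[
2\big(\Phi(\lambda+\hat D)-\Phi(\lambda)\big)=\hat\Gamma/\sqrt{\pi m}+\tO(n^{-3/2}).
\]
Hence
\[
\E[I(\hat D)I'(\hat D')]=\frac{\E[\Gamma\Gamma']}{\pi\sqrt{mm'}}+o(1/n).
\]
Since $\E[(z_i-z_i^*)u^\top]=\E[(z_j-z_j^*)u'^\top]=\Sigma$, independence gives $\E[\Gamma\Gamma']=\Tr\Sigma^2=1$. This proves \eqref{eq:goal}.
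\end{proof}

Let $\cP,\cP'$ be admissible, and draw $S\sim\cP$ and $S'\sim\cP'$ independently. Summing the lemma gives
\begin{equation}\label{eq:cov}
\E[X(\cP)X'(\cP')]=\frac{2n\;\E\Big[|S^c\cap S'^c|\arcsin\frac{|S\cap S'|}{\sqrt{mm'}}+\frac{|S\setminus S'|\,|S'\setminus S|}{\sqrt{mm'}}\Big]}{\pi(n-m)(n-m')}+o(1).
\end{equation}
To check the error term, note that $n\,\E|S^c\cap S'^c|/((n-m)(n-m'))$ equals $1$ if either design is balanced, and is bounded otherwise. Also $|S\setminus S'|\,|S'\setminus S|\le(n-m)(n-m')$.

When $\cP=\cP'$, we have $|S^c\cap S'^c|=n(1-2q+q\omega)$ and $|S\setminus S'|=m(1-\omega)$. The main term of \eqref{eq:cov} is then exactly $V(\cP)$, which is therefore bounded.

\subsection{Finitely Many Splits}

\begin{lemma}\label{lem:clt}
Fix $R$. Let $\cP$ be uniform on a list $S_1,\dots,S_R$, with $q$ bounded away from $0$ and $1$. For the mean-difference rule, the bounded-Lipschitz distance between the law of $X(\cP)$ and $N(0,V(\cP))$ tends to zero.
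\end{lemma}

\begin{proof}
The sets divide $[n]$ into at most $2^R$ nonempty cells $J$. Passing to a subsequence, assume that every $|J|/n$ converges. Let $\mathcal G$ be generated by the cell means $\bar u_J^y$. Each $s_{S_r}$ and $b_{S_r}$ is $\mathcal G$-measurable. We may write
\[
u_i^y=\bar u_J^y+\xi_i^y-\bar\xi_J^y\qquad(i\in J),
\]
where the $\xi_i^y$ are independent $N(0,\Sigma)$ vectors, independent of $\mathcal G$. Put $g_{ir}^y=\xi_i^y\cdot s_{S_r}/\norm{s_{S_r}}_\Sigma$. Given $\mathcal G$, the vectors $(g_{ir}^y)_{r\le R}$ are independent Gaussians with unit variances. By \eqref{eq:inner}, their correlations are $\omega_{rr'}+o_P(1)$, where $\omega_{rr'}=|S_r\cap S_{r'}|/m$.

For $i\in J\subset S_r^c$, we have $Y_{iS_r}^y=\sgn(g_{ir}^y+\lambda_{Jr}^y)$, where
\[
\lambda_{Jr}^y=\frac{\bar u_J^y\cdot s_{S_r}-yb_{S_r}}{\norm{s_{S_r}}_\Sigma}-\bar g_{Jr}^y=O_P(|J|^{-1/2}).
\]
The bound holds because $\bar u_J^y$ and $\bar x_{S_r}$ are independent of $s_{S_r}$. Apply (F2) in each cell. The remainder is $o_P(\sqrt n)$ whether or not $|J|/n\to0$. The intercepts cancel in the sum over $y$. With $\psi(g)=\sgn g-\sqrt{2/\pi}\,g$, we obtain
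\begin{equation}\label{eq:expansion}
\sum_{i\notin S_r}\sum_yY_{iS_r}^y=\sum_{i\notin S_r}\sum_y\psi(g_{ir}^y)+\frac{s_{S_r^c}\cdot s_{S_r}}{\sqrt{\pi m}}+o_P(\sqrt n).
\end{equation}

Given $\mathcal G$, the first terms on the right are sums of independent centered variables with bounded third moments. Their conditional covariances are
\[
\tfrac4\pi|S_r^c\cap S_{r'}^c|\,(\arcsin\omega_{rr'}-\omega_{rr'})+o_P(n).
\]
After division by $\sqrt n$, their conditional characteristic function thus converges in probability to that of a fixed Gaussian vector.

The second terms are $\mathcal G$-measurable. Write $s_J=|J|\delta+\sqrt{2|J|}\,\zeta_J$, with independent $\zeta_J\sim N(0,\Sigma)$. Since $n^{3/2}\norm\delta_\Sigma=o(n)$,
\[
s_{S_r^c}\cdot s_{S_r}=m(n-m)\norm\delta^2+2\sum_{J\subset S_r^c,\ J'\subset S_r}\sqrt{|J||J'|}\;\zeta_J\cdot\zeta_{J'}+o_P(n).
\]
The constant gives the drift in \eqref{eq:center}. Expand the products $\zeta_J\cdot\zeta_{J'}$ in an eigenbasis of $\Sigma$. As $\Tr\Sigma^2=1$ and $\norm\Sigma\to0$, Lyapunov's theorem shows that they converge to independent standard normals, indexed by unordered pairs of distinct cells. The second terms in \eqref{eq:expansion} therefore contribute the covariances
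\[
\tfrac4\pi\big(|S_r^c\cap S_{r'}^c|\,\omega_{rr'}+|S_r\setminus S_{r'}|^2/m\big).
\]
The two contributions are asymptotically independent and Gaussian. Adding them, multiplying by $n/(2(n-m)^2)$ and averaging over $r,r'$ gives $V(\cP)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Apply \eqref{eq:cov} on the same design to the given learner and the mean-difference rule. Both second moments and the cross moment equal $V(\cP)+o(1)$. So the two versions of $X(\cP)$ differ by $o(1)$ in $L^2$, and we may use the mean-difference rule.

By \eqref{eq:center}, it suffices to prove the conclusion of Lemma~\ref{lem:clt} for every admissible sequence. This is because $V(\cP)\ge V_{q_0}^*>0$, by the deterministic inequality in Theorem~\ref{thm:design}(c).

If $\norm{X(\cP)-X(\cP')}_{L^2}\le\epsilon$, then \eqref{eq:cov} gives $|\sqrt{V(\cP)}-\sqrt{V(\cP')}|\le\epsilon+o(1)$. The bounded-Lipschitz distance for $\cP$ then exceeds that for $\cP'$ by at most $2\epsilon+o(1)$. It is therefore enough to approximate in $L^2$. Passing to a subsequence, assume that $q$ converges.

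\emph{Case $\lim q<1$.} Here $\E X_S^2=O(1)$ uniformly. Draw $S_1,\dots,S_R$ independently from $\cP$. The expected squared $L^2$ distance from $\frac1R\sum_rX_{S_r}$ to $X(\cP)$ is $O(1/R)$. Some list attains this bound, and Lemma~\ref{lem:clt} applies to it. Let $R\to\infty$.

\emph{Case $q\to1$.} The design is eventually balanced, so $\E|S^c\cap S'^c|=(n-m)^2/n$. In particular,
\[
\frac{|S\setminus S'|}{n-m}=1-\frac{|S^c\cap S'^c|}{n-m}\to1\quad\text{in }L^2.
\]
Also $\omega\to1$ uniformly. The main term of \eqref{eq:cov} gives, uniformly over balanced designs,
\begin{equation}\label{eq:qone}
V(\cP)\to1+2/\pi.
\end{equation}
Fix $q'\in(0,1)$, and let $\cP'$ be the complete design with $m'=\lfloor q'n\rfloor$. The first case covers $\cP'$. Its overlap tends to $q'$ in probability, so $V(\cP')\to V_{q'}^*$. For $S\sim\cP$ and $S'\sim\cP'$, we have
\[
\frac{|S\cap S'|}{\sqrt{mm'}}\to\sqrt{q'},\qquad \frac{|S\setminus S'|}{n-m'}\to1,\qquad \E|S'\setminus S|=\frac{(n-m)m'}n,
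\]
where the two limits are uniform. By \eqref{eq:cov}, $\E[X(\cP)X(\cP')]\to V^*_{\sqrt{q'}}$. Thus
\[
\E\big(X(\cP)-X(\cP')\big)^2\to V_1^*-2V^*_{\sqrt{q'}}+V^*_{q'},
\]
which tends to zero as $q'\to1$. \qed

\subsection{Proof of Theorem~\ref{thm:design}}

(a) Here $\omega=1$, and $v_q(1)=\pi/(2(1-q))$.

(b) With probability $1/K=1-q$ we have $\omega=1$. Otherwise $\omega=2-1/q$, and $v_q(\omega)=1/q$. Hence $V=1+2/\pi$.

(c) The overlap lies in the interval $[\max(0,2-1/q),1]$, which contains $q$. On this interval, $1-2q+q\omega$ and $\arcsin\omega$ are nonnegative, increasing and convex. So their product is convex, and so is $v_q$. We have $v_q(q)=q+\arcsin q$ and
\[
(1-q)^2v_q'(q)=q\arcsin q+\frac{(1-q)^2}{\sqrt{1-q^2}}-2q(1-q)\ge(1-2q)^2\ge0.
\]
By Cauchy--Schwarz, $\E\omega=\frac1m\sum_i\Pr(i\in S)^2\ge q$. The tangent line at $q$ now gives $\E v_q(\omega)\ge v_q(q)$.

For the complete design, pass to a subsequence on which $q$ converges. If the limit is below one, then $v_q$ is bounded and $\omega-q\to0$ in probability, so
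\begin{equation}\label{eq:indep}
\E|v_q(\omega)-v_q(q)|\to0.
\end{equation}
If the limit is one, use \eqref{eq:qone}.

(d) With probability $1/R$, the sets $S,S'$ come from the same repetition. This contributes $V(\cP)/R$. Sets from different repetitions are independent and uniform once we average over the permutations. If $\lim q<1$, the claim follows from \eqref{eq:indep} and Markov's inequality. If $q\to1$, the averaged design is balanced, and \eqref{eq:qone} applies. \qed

\subsection{Proof of Theorem~\ref{thm:dpo}}

We return to the original scale. Here $\tau\asymp d$ and $n\norm\delta^2=O(\sqrt d)$, and Assumption~\ref{ass} holds. The iterates depend only on the $z_j$, so they are translation invariant.

Let $Z$ have rows $z_j^\top$ for $j\in S$, and let $G=ZZ^\top$. The standard bound on the norm of a Gaussian matrix gives $\norm G\le C_1d$ with probability at least $1-e^{-d/2}$, where $C_1$ depends only on $C$. Set $c_0=4/C_1$. We also have
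\begin{equation}\label{eq:Zdelta}
\norm{Z\delta}=\tO\big(\sqrt n\,(\norm\delta+\norm\delta^2)\big).
\end{equation}
Write $\theta_k=Z^\top a_k$, and compare $a_k$ with a scalar sequence:
\[
a_{k+1}=a_k+\gamma\,\sigma(-Ga_k),\qquad \bar a_{k+1}=\bar a_k+\gamma\,\sigma(-\nu\bar a_k),\qquad \nu=2\Tr\Sigma.
\]
Both start at zero, $\sigma$ acts entrywise, and $\bar a_k$ is increasing. Rescale by taking $w_S=\theta_t/\bar a_t$. Then $e_S=Z^\top\rho$, where $\rho=a_t/\bar a_t-\one$.

\emph{A stability bound.} Suppose that $\norm G\le C_1d$, $a'_0=0$ and $a'_{k+1}=a'_k+\gamma\sigma(-Ga'_k+f_k)$. With $\bar f=\max_{k<t}\norm{f_k}$, we claim that
\begin{equation}\label{eq:stab}
\max_{k\le t}\norm{a_k-a'_k}=O\big(\varepsilon\bar f/\sqrt{nd}\big).
\end{equation}
By the mean value theorem, $\Delta_k=a_k-a'_k$ satisfies $\Delta_{k+1}=\Delta_k-\gamma H_k(G\Delta_k+f_k)$. Here $H_k$ is diagonal with entries in $[0,\frac14]$. The matrix $I-\gamma G^{1/2}H_kG^{1/2}$ has norm at most one, so $\norm{G^{1/2}\Delta_k}\le\gamma t\norm G^{1/2}\bar f$. Substituting this into the recursion gives
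\[
\norm{\Delta_k}\le\gamma t(1+\gamma t\norm G)\bar f=O\big(\Lambda(1+\Lambda)\bar f/d\big),
\]
which is \eqref{eq:stab}.

\emph{Direction.} Take $a'_k=\bar a_k\one$, so that $f_k=\bar a_k(G\one-\nu\one)$. Each entry of $G\one-\nu\one$ has mean $m\norm\delta^2=O(\sqrt d)$ and variance $O(nd)$. By (F1) and \eqref{eq:stab}, $\max_k\norm{a_k-\bar a_k\one}=\bar a_t\tO(\varepsilon\sqrt n)$. Thus, outside an event of probability smaller than any power of $n$,
\begin{equation}\label{eq:rho}
\norm\rho=\tO(\varepsilon\sqrt n),\qquad \max_{k\le t}\norm{a_k}\le2\bar a_t\sqrt n.
\end{equation}
Hence $\norm{e_S}=\tO(\varepsilon\sqrt{nd})$, which gives the first condition in \eqref{eq:track}.

\emph{Response to one pair.} Let $a_k^\circ$ and $\theta_k^\circ$ be the iterates on $S\setminus j$ with the same $\gamma$. They are independent of pair $j$, and \eqref{eq:rho} applies to them. Let $a'_k$ equal $a_k^\circ$ outside coordinate $j$ and $\bar a_k$ in coordinate $j$. Then
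\[
(f_k)_l=\bar a_k\,z_l\cdot z_j\quad(l\ne j),\qquad (f_k)_j=z_j\cdot\theta_k^\circ+\bar a_k(\norm{z_j}^2-\nu).
\]
By (F1), $z_l\cdot z_j$ and $\norm{z_j}^2-\nu$ are $\tO(\sqrt d)$. By independence, \eqref{eq:Zdelta} and \eqref{eq:rho},
\[
|z_j\cdot\theta_k^\circ|\le\norm{Z\delta}\norm{a_k^\circ}+\tO(1)\norm{\theta_k^\circ}=\bar a_t\tO(\sqrt{nd}).
\]
A union bound over $k\le n^C$ gives $\bar f=\bar a_t\tO(\sqrt{nd})$. So $\norm{a_t-a'_t}=\bar a_t\tO(\varepsilon)$. It follows that $e_S$ is within $\tO(\varepsilon\sqrt d)$ of $\theta_t^\circ/\bar a_t-s_{S\setminus j}$, a vector that does not depend on pair $j$. The same is true of $e_S^{(j)}$, which gives the second condition.

\emph{Signal.} With $\delta$ fixed, regard $F(Z)=\delta\cdot e_S=(Z\delta)\cdot\rho(Z)$ as a function of $Z$. If $\norm\delta\ge1$, then \eqref{eq:Zdelta} and \eqref{eq:rho} give $F=\tO(\varepsilon n\norm\delta^2)=\so(\sqrt d)$.

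Suppose that $\norm\delta<1$. Let $\mathcal Z$ be the set of matrices with
\[
\norm G\le C_1d,\quad \norm{Z\delta}\le n^{(1+\kappa)/2}\norm\delta,\quad \norm\rho\le n^{(1+\kappa)/2}\varepsilon,\quad \max_{k\le t}\norm{a_k}\le2\bar a_t\sqrt n.
\]
Its complement has probability smaller than any power of $n$. Since $a_k$ depends only on $G$, the set $\mathcal Z$ is symmetric and $F$ is odd. For $Z,Z'\in\mathcal Z$, apply \eqref{eq:stab} to the trajectory $a'_k$ of $Z'$, with $f_k=(G-G')a'_k$. This gives $\norm{\rho(Z)-\rho(Z')}=O(\varepsilon)\norm{Z-Z'}_{\rm F}$. Hence $F$ is Lipschitz on $\mathcal Z$ with constant
\[
L=O\big(n^{(1+\kappa)/2}\varepsilon\norm\delta\big).
\]
Extend $F$ from $\mathcal Z$ to an $L$-Lipschitz function on all matrices, and let $\tilde F$ be the odd part of the extension. It agrees with $F$ on $\mathcal Z$. Write $Z=\one\delta^\top+\Xi$. Then $\E\tilde F(\Xi)=0$ by symmetry, and Gaussian concentration gives $\tilde F(\Xi)=\tO(L)$. Therefore
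\[
F(Z)=\tO\big(L(\sqrt n\norm\delta+1)\big)=\tO\big(n^{-\kappa/2}\sqrt d\big).
\]
This is the third condition. \qed

\subsection{Proof of Proposition~\ref{prop:train}}

Let $\hat\delta=s_{[n]}/n$. The residuals from the class means are independent of those means. The normalized training margins therefore have the law of $\norm{\hat\delta}/2+g_i^y-\bar g^y$, where the $g_i^y$ are independent standard normals, independent of $\hat\delta$.

The variable $n\norm{\hat\delta}^2/2$ is $\chi^2_d$ with noncentrality $h\sqrt{2d}$. So $T=(n\norm{\hat\delta}^2/2-d)/\sqrt{2d}$ satisfies $T-h\Rightarrow N(0,1)$, and
\[
\norm{\hat\delta}/2=\ell+T/(2\sqrt n)+o_P(n^{-1/2}).
\]
Applying (F2) in each class gives
\[
\sqrt{2n}\,(\Acc_{\rm tr}-\Phi(\ell))=\frac{\phi(\ell)}{\sqrt2}T+\frac1{\sqrt{2n}}\sum_{i,y}\big(1\{g_i^y>-\ell\}-\Phi(\ell)-\phi(\ell)g_i^y\big)+o_P(1).
\]
The summands are centered and independent of $T$, with variance $\Phi(\ell)\Phi(-\ell)-\phi(\ell)^2$. The central limit theorem completes the proof. \qed

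\subsection{Naive Bayes}\label{app:nb}

Here $w_S=\hat D^{-1}s_S$, where $\hat D$ is the diagonal of the pooled sample covariance. Its predictions are invariant under coordinate scaling, so we standardize $\Sigma$ to have unit diagonal and measure $h$ in these coordinates. Suppose that $\norm\Sigma$ and $h$ are bounded and $d\asymp n$. Then $\tau\asymp n$, $\norm\delta=O(n^{-1/4})$, $\norm{s_S}=\tO(n)$ and $\norm{z_j}=\tO(\sqrt n)$.

By (F1), $\norm{\hat D-I}=\tO(n^{-1/2})$ and $\norm{\hat D-\hat D^{(j)}}=\tO(1/n)$. It follows that
\[
\norm{e_S}=\tO(\sqrt n),\qquad \norm{e_S-e_S^{(j)}}=\tO(1),\qquad \delta\cdot e_S=\tO(n^{1/4}).
\]
These bounds imply \eqref{eq:track}. \qed

\end{document}
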